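# Regret Matching⁺: Dissipation and Fast Convergence in Large Random Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret Matching⁺ (RM⁺) and its predictive version have $O(\sqrt T)$ regret, and there is a $3\times3$ game on which they appear to do no better. In practice they are much faster. We give an average-case explanation. On $n\times n$ zero-sum games with independent Gaussian payoffs, as $n\to\infty$, the Euclidean norm of the regret vector is $O(T^{1/4})$ for RM⁺ and $O(1)$ for Predictive RM⁺. Both algorithms are unmodified and start from zero. Their averages therefore converge at rates $T^{-3/4}$ and $T^{-1}$ in Euclidean residual, and the last iterate of RM⁺ converges as well. We also show that RM⁺ with alternation attains the rate $T^{-1}$ without predictions, provided that its initial regret vector has a sufficiently large constant norm. The main tool is a potential function that exists in the large-game limit and shows that thresholding removes oscillations.

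## 1 Introduction

Regret minimization in self-play is the standard way to solve large zero-sum games, and RM⁺ [17] is the standard regret minimizer. Its convergence guarantee is $O(T^{-1/2})$, as is that of Predictive RM⁺ (PRM⁺) [9]. The observed rates are usually much better [8].

Farina, Grand-Clément, Kroer, Lee and Luo [10] identified an obstacle to a better theory. A player with a small regret vector can be unstable, which costs that player little but can hurt the opponent. They exhibited a $3\times3$ game with empirical rate $T^{-1/2}$, and obtained fast rates by stabilizing the algorithms. They asked whether their observations could also be used for the algorithms as they are.

Later $O(1/T)$ guarantees also change the update, either by keeping the regret norm from decreasing [16, 19] or by halving the prediction [15]. The last iterates of the original algorithms can cycle [5]. Alternation is known to accelerate gradient descent-ascent [14], but its effect on RM⁺ remains largely unexplained [12]. Average-case rates are known for unconstrained bilinear games [7], where the dynamics are linear. Learning in large random games has also been studied by non-rigorous mean-field methods [11].

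We prove that the original algorithms are fast on large random games. To our knowledge, these are the first average-case rates for regret matching. Our **main contributions** are as follows.

1. **RM⁺ beats its worst-case bound.** With simultaneous updates, zero initialization and no predictions, its regret vector has norm $O(T^{1/4})$, and its last iterate converges (Theorem 4.2). The key step is a potential inequality (Lemma 3.4). It implies that play at distance $d$ from equilibrium dissipates energy at rate $d^3$.

2. **PRM⁺ needs no stabilization.** Its regret vector stays bounded (Theorem 4.4). In a large square game the two players have the same regret norm, so a player can suffer from instability only while its own regret is small.

3. **Alternation can replace prediction.** Alternating RM⁺, the matrix-game form of CFR⁺, has bounded regret whenever its initial regret norm exceeds an absolute constant (Theorem 5.1).

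## 2 Preliminaries

**Notation.** We write $a^+=\max(a,0)$ and $a^-=(-a)^+$, componentwise. The letters $c,C$ and the notation $O(\cdot)$ refer to positive absolute constants.

**Regret Matching⁺.** In the game $\max_x\min_y x^\top Ay$, let
$$r^t=Ay^t-(x^{t\top}Ay^t)\mathbf 1,\qquad q^t=(x^{t\top}Ay^t)\mathbf 1-A^\top x^t .$$
The players start from $R^1=Q^1=R_0\mathbf 1$, with $R_0=0$ by default, and update
$$R^{t+1}=(R^t+r^t)^+,\qquad Q^{t+1}=(Q^t+q^t)^+ .$$
The row player normalizes $z^t=(R^t+\theta r^{t-1})^+$ to obtain $x^t$. Here $r^0=0$, and the zero vector gives the uniform strategy. The column player does likewise. RM⁺ is the case $\theta=0$ and PRM⁺ is the case $\theta=1$. *Alternating* RM⁺ takes $\theta=0$ and uses $x^{t+1}$ in place of $x^t$ in $q^t$.

**Measuring progress.** We use the Euclidean residual
$$\operatorname{Res}(x,y)=\min_{v\in\mathbb R}\ \|(Ay-v\mathbf 1)^+\|_2+\|(v\mathbf 1-A^\top x)^+\|_2 .$$
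It bounds the duality gap and vanishes exactly at equilibria. Since $\sum_{t\le T}r^t\le R^{T+1}$, and likewise for $q^t$, the uniform averages satisfy
$$\operatorname{Res}(\bar x^T,\bar y^T)\le\big(\|R^{T+1}\|_2+\|Q^{T+1}\|_2\big)/T. \tag{1}$$
Under alternation we average the pairs $(x^{t+1},y^t)$. Then (1) still holds, because $(x^{t+1}-x^t)^\top Ay^t\ge0$ [4].

**Large Gaussian games.** Let $A\in\mathbb R^{n\times n}$ have independent $N(0,1)$ entries. A bound on round $t$ holds *in large Gaussian games* if, for every fixed $T$, the probability that it holds for all $t\le T$ tends to one as $n\to\infty$. Constants do not depend on $T$.

In this model the duality gap of uniform play tends to zero with $n$, while its residual tends to $\sqrt2$. The residual is therefore on the scale at which learning happens. Our bounds concern this Euclidean quantity. They do not bound the gain of the single best action on its own scale, $\sqrt{\log n/n}$.

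## 3 The Large-Game Limit of (Predictive) RM⁺

Let $H=L^2(\mathbb R^{\mathbb N})$ under the standard Gaussian product measure, with norm $\|\cdot\|$ and expectation $\mathbb E$. Let $\Gamma:H\to H$ map an orthonormal basis of $H$ to the coordinate functions. Then $\Gamma$ is an isometry, and the variables $\Gamma u$ are jointly centered Gaussian. Put
$$W=\Gamma-\Gamma^* .$$
This operator is skew-adjoint and has norm at most 2. Orthogonal Gaussians are independent, so
$$\text{if $Z$ is a function of }\Gamma u_1,\dots,\Gamma u_k,\text{ then }\Gamma^*Z\in\operatorname{span}(u_1,\dots,u_k). \tag{2}$$
In particular, $\Gamma^*1=0$.

A *strategy* is an $x\in H$ with $x\ge0$ and $\mathbb Ex=1$. The *limit version* of an algorithm starts from $R^1=Q^1=\kappa$, a constant, and normalizes by $z\mapsto z/\mathbb Ez$. For either player, its instantaneous regret is $Wy-\langle x,Wy\rangle$, where $x$ is that player's strategy and $y$ is the opponent's.

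**Proposition 3.1.** *Run any of the three algorithms with $R_0=\kappa/\sqrt n$. Suppose that its limit version never normalizes the zero vector after the first round. Then, for every $t$, the Euclidean norms of $R^t,Q^t,(r^t)^+,(q^t)^+$ converge in probability to the norms of their counterparts in $H$.*

The proof uses the Gaussian conditioning method of [3, 1]. General limit theorems of this kind appear in [18]. Our task is to analyze the limit over an unbounded number of rounds. All proofs are in the appendix.

**The equilibrium.** The limit game has an equilibrium that is a rectified Gaussian.

**Lemma 3.2.** *There is a unit vector $p$ such that $p=\sqrt2\,g^+$, where $g=\Gamma p$. It satisfies $\Gamma^*p=g^+$, $Wp=-g^-$ and $\mathbb Ep=\pi^{-1/2}$.*

Thus $x^*=\sqrt\pi\,p$ is an equilibrium strategy. Its law agrees with the replica prediction of Berg and Engel [2]. The fixed-point iteration that constructs it is familiar from nonnegative principal component analysis [13].

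For nonzero $Z\ge0$, let $\hat Z=Z/\|Z\|$ and define
$$d(Z)=\|\hat Z-p\|,\qquad \ell(Z)=\langle g^-,\hat Z\rangle,\qquad \Theta(Z)=\tfrac12-\|\Gamma^*\hat Z\|^2 .$$
Here $\ell$ measures the loss against the equilibrium, and $\Theta$ measures how far $Z$ is from a rectified Gaussian. Together they control the distance $d$.

**Lemma 3.3.** *We have $0\le\ell\le d$, $\ 0\le\Theta\le C(d^2+\ell)$, $\ |\mathbb E\hat Z-\pi^{-1/2}|\le\min(d,2\sqrt\Theta)$, and*
$$d^3\le C(\Theta+\ell).$$

**Dissipation.** The next lemma shows that one potential accumulates $\ell$ and another accumulates $\Theta$.

**Lemma 3.4.** *Let $R\ge0$ be nonzero, let $x=R/\mathbb ER$, and let $y$ be a strategy. Put*
$$v=\langle x,Wy\rangle,\quad r=Wy-v,\quad R'=(R+r)^+,\quad \Delta=R'-R,$$
$$\omega=\langle R,\Delta\rangle,\qquad \Xi=\omega+\|(\Delta+\Gamma^*y)^-\|^2 .$$
*Then $\omega\ge0$, and:*

* *(a) $\langle p,\Delta\rangle=D-v/\sqrt\pi$ for some $D\ge\ell(y)$;*
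* *(b) $\langle\Delta,(\Gamma+\Gamma^*)y\rangle\ge\Theta(y)+\Xi-\sqrt{2/\pi}\,\|y\|\,v+v\,\mathbb E\Delta$;*
* *(c) $\|R'\|^2-\|R\|^2=\|\Delta\|^2+2\omega\le C(\|y-x^*\|^2+v^2+\Xi)$;*
* *(d) $\langle R',r\rangle=\|\Delta\|^2+\omega$.*

Part (b) is the central observation. The dynamics are driven by $\Gamma-\Gamma^*$, and they climb the quadratic form of $\Gamma+\Gamma^*$. This is a positive-commutator argument of the kind used in scattering theory. What matters here is that it survives thresholding.

## 4 Fast Convergence of RM⁺ and Predictive RM⁺

Under simultaneous updates, the two players of the limit version follow the same recursion. Hence $x^t=y^t$, the payoff $\langle x^t,Wx^t\rangle$ is zero, and $r^t=Wx^t$. We first show that the strategies never concentrate on a small set of actions.

**Proposition 4.1.** *For $\theta\in\{0,1\}$ and every $\kappa\ge0$, the limit version with simultaneous updates has $z^t\ne0$ for $t\ge2$. Moreover $\|x^t\|\le K$ for all $t$, where $K$ is an absolute constant.*

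**Regret Matching⁺.** Lemmas 3.3 and 3.4 give $\sum_{2\le t\le T}d(R^t)^3=O(\|R^{T+1}\|)$. On the other hand, $\|R^{T+1}\|^2$ is controlled by $\sum_t d(R^t)^2$. Hölder's inequality then yields the exponent $1/4$.

**Theorem 4.2.** *In large Gaussian games, RM⁺ with $R_0=0$ satisfies*
$$\|R^{t+1}\|_2+\|Q^{t+1}\|_2\le Ct^{1/4},\qquad \operatorname{Res}(\bar x^t,\bar y^t)\le Ct^{-3/4}.$$
*Moreover $\operatorname{Res}(x^t,y^t)\le\varepsilon_t$ for a deterministic sequence $\varepsilon_t\to0$.*

**Predictive RM⁺.** It was observed in [10] that a large regret vector makes a player stable. When the player's losses depend only on its own strategy, this observation caps the regret.

**Lemma 4.3.** *In $\mathbb R^n$ or $H$, let $R^1=r^0=0$, $z^t=(R^t+r^{t-1})^+$ and $R^{t+1}=(R^t+r^t)^+$. Let $B,L>0$. Suppose that $\langle z^t,r^t\rangle=0$ and $\|r^t\|\le B$ for all $t$, and that*
$$\|z^t\|\,\|r^t-r^{t-1}\|\le L\|z^t-z^{t-1}\|\qquad(t\ge2).$$
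*Then $\|R^t\|\le4(L+B)$ for all $t$.*

**Theorem 4.4.** *In large Gaussian games, PRM⁺ with $R_0=0$ satisfies*
$$\|R^{t+1}\|_2+\|Q^{t+1}\|_2\le C,\qquad \operatorname{Res}(\bar x^t,\bar y^t)\le C/t .$$

The same lemma gives a worst-case result, in which no limit is taken.

**Corollary 4.5.** *If $A=-A^\top\in\mathbb R^{n\times n}$, the averages of PRM⁺ with $R_0=0$ have duality gap at most $8(2+\sqrt n)\|A\|_{\rm op}/T$ for every $T$.*

## 5 Alternating Regret Matching⁺

Alternation breaks the symmetry between the players, so the terms with $v$ in Lemma 3.4 no longer vanish. In return, each player's improvement from moving cancels the growth of its regret norm in the energy balance, to leading order. Dissipation then takes over.

**Theorem 5.1.** *There is an absolute constant $\kappa_0$ with the following property. For every $\kappa\ge\kappa_0$, in large Gaussian games, alternating RM⁺ with $R_0=\kappa/\sqrt n$ satisfies*
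$$\|R^t\|_2,\ \|Q^t\|_2\le3\kappa,\qquad \operatorname{Res}(\bar x^t,\bar y^t)\le6\kappa/t .$$

Unlike the results of Section 4, this theorem does not cover $R_0=0$.

## 6 Conclusion

We showed that RM⁺ and PRM⁺ converge faster than $T^{-1/2}$ on large Gaussian games, without any modification. Thresholding dissipates oscillations, and the symmetry of the limit keeps either player from destabilizing the other. Open questions include whether the exponent $1/4$ is tight, and whether Theorem 5.1 holds from zero initialization. It would also be valuable to obtain explicit horizons in terms of $n$, to bound the gain of the best single action on its own scale, and to treat rectangular and extensive-form games.

## A Proof of Proposition 3.1

Give $\mathbb R^n$ the inner product $\langle a,b\rangle=a^\top b/n$. Multiply strategies by $n$ and regret vectors by $\sqrt n$, and put $\bar A=A/\sqrt n$. The Euclidean norm of a regret vector then equals its norm after rescaling. The algorithm has the same formulas as its limit version, except that $W$ is replaced by $\bar A$ for the row player and by $-\bar A^\top$ for the column player.

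Call a vector a *row vector* or a *column vector* according to whose actions index it. We follow the computation one operation at a time, revealing finitely many products $\bar Ae_i$ and $\bar A^\top f_j$. The $e_i$ are orthonormal column vectors and the $f_j$ are orthonormal row vectors. We use the same names for their counterparts in $H$, and maintain three properties.

1. Each computed vector is within norm $o(1)$, in probability, of a surrogate determined by the revealed products.
2. The joint empirical law of the row surrogates converges in probability, weakly and in second moments, to the joint law of their counterparts. The same holds for the column surrogates.
3. In $H$, the row variables are functions of the $\Gamma e_i$, and the column variables are functions of the $\Gamma f_j$.

Positive parts preserve these properties, as do linear combinations with convergent coefficients. All coefficients are inner products, which converge by property 2, or reciprocals of means, whose limits are positive by hypothesis.

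It remains to treat a product with $\bar A$; products with $-\bar A^\top$ are symmetric. Project the surrogate off the span of the $e_i$. If the remainder is zero in $H$, its finite version has norm $o(1)$. We can discard it, since $\|\bar A\|_{\rm op}$ is bounded in probability.

Otherwise, normalize the remainder to a new basis vector $e$. Conditionally on the revealed products,
$$\bar Ae\ \overset{\rm law}=\ \sum_j\langle\bar A^\top f_j,e\rangle f_j+\Pi\gamma ,$$
where $\gamma$ is a fresh standard Gaussian vector and $\Pi$ projects off the $f_j$. There are finitely many $f_j$, so $\Pi\gamma-\gamma$ has norm $o(1)$. The coefficients converge to $-\langle Wf_j,e\rangle$.

In $H$, property 3 shows that $\Gamma e$ is a standard Gaussian independent of the earlier row variables. In particular $\langle f_j,\Gamma e\rangle=0$, so $\langle Wf_j,e\rangle=\langle f_j,\Gamma^*e\rangle$. By (2), $\Gamma^*e$ lies in the span of the $f_j$. Therefore
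$$We=\Gamma e-\sum_j\langle Wf_j,e\rangle f_j .$$
The two expressions match. Property 2 follows from the law of large numbers, and property 3 from the last display. ∎

## B Proofs of Lemmas 3.2, 3.3 and 3.4

*Proof of Lemma 3.2.* The map $F(u)=\sqrt2(\Gamma u)^+$ is continuous and preserves the unit sphere. If $u,u'$ make angle $\varphi$, a planar Gaussian integral [6] gives
$$\langle F(u),F(u')\rangle=\big(\sin\varphi+(\pi-\varphi)\cos\varphi\big)/\pi .$$
This is decreasing in $\varphi$, and it exceeds $\cos\varphi$ on $(0,\pi]$. So the new angle $\vartheta(\varphi)$ is continuous, increasing, and less than $\varphi$ for $\varphi>0$.

It follows that the iterates $\vartheta^j(\pi)$ tend to zero. They bound the angle between $F^j(1)$ and $F^{j+m}(1)$ for every $m$, so $F^j(1)$ converges to a fixed point $p$. By (2), $\Gamma^*p=\langle p,g\rangle p=p/\sqrt2=g^+$. The remaining claims follow. ∎

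*Proof of Lemma 3.3.* Since $\langle g^-,p\rangle=0$, we have $0\le\ell\le d$. Clearly $|\mathbb E\hat Z-\mathbb Ep|\le d$. Let $m=\|\Gamma^*\hat Z\|$. Then
$$m\ge\langle\hat Z,g\rangle=(1-d^2/2)/\sqrt2-\ell,$$
which gives the upper bound on $\Theta$.

Choose a unit $u$ with $\langle\hat Z,\Gamma u\rangle=m$. Since $\hat Z\ge0$, we have $\sqrt2m\le\langle\hat Z,F(u)\rangle\le1$. Hence $\Theta\ge0$ and
$$\|\hat Z-F(u)\|^2\le2(1-\sqrt2m)\le2(1-2m^2)=4\Theta. \tag{3}$$
As $\mathbb EF(u)=\pi^{-1/2}$, this proves the bound on the mean.

Let $\varphi$ be the angle between $u$ and $p$. The event $\{\Gamma u>0>g\}$ is a wedge of angle $\varphi$ in a standard Gaussian plane. Take the middle third of this wedge, outside the unit disk. This set has probability at least $c\varphi$. On it, both $\Gamma u$ and $g^-$ are at least $\sin(\varphi/3)\ge\varphi/4$.

At each point of the set, either $\hat Z\ge\varphi/4$ or $F(u)-\hat Z\ge(\sqrt2-1)\varphi/4$. So $g^-\hat Z+(\hat Z-F(u))^2\ge c\varphi^2$ there. Integrating and using (3) gives $\varphi^3\le C(\ell+\Theta)$. Finally, $d\le2\sqrt\Theta+\sqrt2\,\varphi$ and $\Theta^{3/2}\le\Theta$. ∎

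*Proof of Lemma 3.4.* Let $b=\Delta-r\ge0$. We have $bR'=0$ and $\langle R,r\rangle=0$. Hence $\omega=\langle R,b\rangle\ge0$ and
$$\langle\Delta,r\rangle=\langle R',r\rangle=\langle R',\Delta\rangle=\|\Delta\|^2+\omega .$$
This proves (d). The identity in (c) is the expansion of $\|R+\Delta\|^2$.

For (a), skew-adjointness gives $\langle p,Wy\rangle=\langle g^-,y\rangle$. Take $D=\langle g^-,y\rangle+\langle p,b\rangle$ and use $\|y\|\ge1$.

For (b), put $m=\Gamma^*y$, so that $(\Gamma+\Gamma^*)y=r+v+2m$. Then
$$\langle\Delta,(\Gamma+\Gamma^*)y\rangle=\|\Delta+m\|^2-\|m\|^2+\omega+v\,\mathbb E\Delta .$$
Pointwise, $\Delta+m\ge r+m=\Gamma y-v$. By convexity of $a\mapsto(a^+)^2$, and since $\Gamma y\sim N(0,\|y\|^2)$,
$$\|(\Delta+m)^+\|^2\ge\|(\Gamma y)^+\|^2-2v\,\mathbb E(\Gamma y)^+=\tfrac12\|y\|^2-\sqrt{2/\pi}\,\|y\|\,v .$$
Now (b) follows from $\frac12\|y\|^2-\|m\|^2=\|y\|^2\Theta(y)\ge\Theta(y)$.

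For the bound in (c), write $r=\eta-\sqrt\pi g^-$ with $\eta=W(y-x^*)-v$. Everywhere, $\Delta^+=r^+\le|\eta|$. On $\{g\ge0\}$ we have $\Delta^-\le r^-\le|\eta|$. On $\{g<0\}$ we have $\Gamma^*x^*=0$, so $\Delta^-\le(\Delta+m)^-+|\Gamma^*(y-x^*)|$. Squaring and integrating completes the proof. ∎

We record one more estimate. A strategy $x$ equals $\hat x/\mathbb E\hat x$, and $|\mathbb E\hat x-\mathbb Ep|\le d(x)$. Therefore
$$\|x-x^*\|\le3\|x\|\,d(x). \tag{4}$$

## C Proof of Proposition 4.1

For $Z\ge0$ and a unit vector $u$, Hölder's inequality gives
$$\langle Z,|\Gamma u|\rangle^2\le\|\Gamma u\|_{L^4}^2\|Z\|_{L^{4/3}}^2\le2\,\mathbb EZ\,\|Z\|. \tag{5}$$
We have $\langle p,r^j\rangle=\langle g^-,x^j\rangle\ge0$ and $R^2\ge(\Gamma1)^+$. Thus $\langle p,z^t\rangle\ge\langle p,(\Gamma1)^+\rangle>0$ for $t\ge2$. So $z^t\neq0$, and (5) gives $\mathbb Ez^t\,\|z^t\|\ge c$.

Fix $t\ge2$, and write $\sigma=\mathbb Ez^t$ and $N=\|z^t\|$. It suffices to prove that $N=O(\sigma+1)$. Together with $\sigma N\ge c$, this bounds $\sigma$ from below, and hence bounds $\|x^t\|=N/\sigma$.

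Call $x^j$ *peaked* if $\|x^j\|\ge200$. By (5), a peaked strategy has $\|\Gamma^*x^j\|\le\|x^j\|/10$. Let $X$ be a sum of peaked strategies whose norms add up to $\tau$, and suppose that $\|X\|\ge\tau/2$. Then
$$\mathbb E(WX)^+\ge\|X\|/\sqrt{2\pi}-\|\Gamma^*X\|\ge\tau/11. \tag{6}$$
Both $R^{j+1}$ and $z^{j+1}$ dominate $(Wx^j)^+$. With the convention $x^0=0$, it follows that
$$\|x^j\|\le200+11\min(\mathbb ER^{j+1},\mathbb Ez^{j+1}). \tag{7}$$
We also have
$$\|R^{j+1}-R^j\|\le2\|x^j\|,\qquad\|z^{j+1}-R^{j+1}\|\le2\|x^j\|. \tag{8}$$

If $\|x^{t-1}\|>N/16$, then (7) finishes the proof. Otherwise, let $s\in[2,t]$ be the smallest index such that $x^s,\dots,x^{t-1}$ are all peaked and $\sum_{j=s-1}^{t-1}\|x^j\|\le N/16$.

By (8), $\|z^j-z^t\|\le N/4$ for $s\le j\le t$, so $\langle\hat x^j,\hat x^t\rangle\ge1/2$. If $s<t$, then (6) applies to $X=\sum_{j=s}^{t-1}x^j+\theta x^{t-1}$, and $z^t\ge(WX)^+$. In all cases, therefore,
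$$\sum_{j=s}^{t-1}\|x^j\|\le11\sigma .$$
Applying (7) and (8) in turn shows that $\|x^{t-1}\|$, $\mathbb ER^s$, $\|x^{s-1}\|$, $\mathbb ER^{s-1}$ and $\|x^{s-2}\|$ are all $O(\sigma+1)$. Hence
$$\sum_{j=s-2}^{t-1}\|x^j\|=O(\sigma+1),\qquad\|z^t-z^{s-1}\|=O(\sigma+1).$$

By the minimality of $s$, either this sum exceeds $N/16$, or $x^{s-1}$ is not peaked. The second case includes $s=2$, and in it $\|z^{s-1}\|\le200\,\mathbb Ez^{s-1}=O(\sigma+1)$. In both cases $N=O(\sigma+1)$. ∎

## D Proof of Theorem 4.2

By Proposition 3.1 and (1), it suffices to treat the limit version. For later use we first allow any $\kappa\ge0$. Write $\rho_t=\|R^t\|$, and write $d_t,\ell_t,\Theta_t,\Xi_t$ for the quantities of round $t\ge2$. Lemma 3.4 applies with $y=x^t$ and $v=0$. The sequence $\rho_t$ is nondecreasing, with $\rho_2\ge1/\sqrt2$ and $\rho_{t+1}\le\rho_t+2K\le C\rho_t$.

**Total dissipation.** Let $J_t=\langle R^t,\Gamma R^t\rangle$ and $\Delta_t=R^{t+1}-R^t$. By Lemma 3.4(b) and Proposition 4.1,
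$$J_{t+1}-J_t=\mathbb ER^t\,\langle\Delta_t,(\Gamma+\Gamma^*)x^t\rangle+\langle\Delta_t,\Gamma\Delta_t\rangle\ge\frac{\rho_t}K(\Theta_t+\Xi_t)-\|\Delta_t\|^2 .$$
We have $|J_t|\le\rho_t^2$, and $\sum_{t=2}^T\|\Delta_t\|^2\le\rho_{T+1}^2$ by Lemma 3.4(c). So, for every $T$,
$$\sum_{t=2}^T\rho_t(\Theta_t+\Xi_t)\le3K\rho_{T+1}^2 .$$
In particular, the rounds with $\rho_t\in[2^j,2^{j+1})$ contribute $O(2^j)$ to $\sum_t(\Theta_t+\Xi_t)$. Also, $\sum_{t=2}^T\ell_t\le\langle p,R^{T+1}\rangle\le\rho_{T+1}$ by Lemma 3.4(a). Summing over $j$ and using Lemma 3.3, we obtain
$$\sum_{t=2}^T(d_t^3+\Xi_t)\le C\rho_{T+1}. \tag{9}$$

**Regret.** Now let $\kappa=0$. By Lemma 3.4(c) and (4),
$$\rho_{t+1}^2-\rho_t^2\le C(d_t^2+\Xi_t). \tag{10}$$
Summing, and applying Hölder's inequality and (9), gives
$$\rho_{T+1}^2\le C\big(1+T^{1/3}\rho_{T+1}^{2/3}+\rho_{T+1}\big).$$
Hence $\rho_{T+1}=O(T^{1/4})$.

**Last iterate.** Since $Wx^*\le0$, we have $\|(r^t)^+\|\le2\|x^t-x^*\|=O(d_t)$. It remains to show that $d_t\to0$. If $\rho_t$ is bounded, this follows from (9).

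Otherwise fix $\varepsilon\in(0,1)$, and let $s\le T$ be the last round with $d_s\le\varepsilon$. It exists for large $T$, because the right side of (9) is $o(T)$. By (9) and (10), $\rho_T^2-\rho_s^2\le C\rho_T/\varepsilon$, so $\rho_T-\rho_s\le C/\varepsilon$. Since $\langle p,R^t\rangle=\rho_t(1-d_t^2/2)$ is nondecreasing,
$$1-d_T^2/2\ge(1-\varepsilon^2/2)\,\rho_s/\rho_T .$$
As $\rho_T\to\infty$, we get $\limsup_Td_T\le\varepsilon$. ∎

## E Proofs of Lemma 4.3, Theorem 4.4 and Corollary 4.5

*Proof of Lemma 4.3.* Let $a_t=\|z^t-R^t\|$, $b_t=\|R^{t+1}-z^t\|$ and $b_0=0$. We start with the usual one-step inequality of optimistic mirror descent. The two projections give
$$\langle R^{t+1}-R^t-r^t,R^{t+1}\rangle=0,\qquad\langle R^t+r^{t-1}-z^t,R^{t+1}-z^t\rangle\le0 .$$
Combining these with $\langle z^t,r^t\rangle=0$ yields
$$\begin{aligned}\|R^{t+1}\|^2-\|R^t\|^2&\le2\langle r^t-r^{t-1},R^{t+1}-z^t\rangle-a_t^2-b_t^2\\&\le2\|r^t-r^{t-1}\|^2-a_t^2-b_t^2/2 .\end{aligned}$$
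Put $\Psi_t=\|R^t\|^2+b_{t-1}^2/2$.

If $\|z^t\|\ge4L$, then $\|r^t-r^{t-1}\|\le(a_t+b_{t-1})/4$, so $\Psi_{t+1}\le\Psi_t$. Otherwise, since $b_t\le2B$, we have $\Psi_{t+1}\le(4L+2B)^2+2B^2$. The claim follows by induction. ∎

*Proof of Theorem 4.4.* In the limit version, for $t\ge2$,
$$(x^t-x^{t-1})\,\mathbb Ez^t=z^t-z^{t-1}-x^{t-1}\,\mathbb E(z^t-z^{t-1}). \tag{11}$$
By Proposition 4.1, $\|z^t\|\,\|x^t-x^{t-1}\|\le K(1+K)\|z^t-z^{t-1}\|$. Since $r^t=Wx^t$, Lemma 4.3 applies with $B=2K$ and $L=2K(1+K)$. Conclude with Proposition 3.1 and (1). ∎

*Proof of Corollary 4.5.* The players follow the same recursion, and $r^t=Ax^t$. Identity (11) holds with the sum of the coordinates in place of $\mathbb E$. So Lemma 4.3 applies with $B=\|A\|_{\rm op}$ and $L=(1+\sqrt n)\|A\|_{\rm op}$. Now use (1). ∎

## F Proof of Theorem 5.1

We work with the limit version. List the regret vectors as $(Z_0,Z_1,Z_2,Z_3,\dots)=(R^1,Q^1,R^2,Q^2,\dots)$. At step $k\ge1$, the owner of $Z_{k-1}$ responds to $Z_k$ and produces $Z_{k+1}$. Write $d_k,\ell_k,\Theta_k$ for the values at $Z_k$.

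**Lemma F.1.** *There is an $\varepsilon_0>0$ such that the following holds for all large $\kappa$. If $\|Z_{k-1}\|,\|Z_k\|\in[\kappa,2\kappa]$ and $d_{k-1},d_k\le\varepsilon_0$, then $\|Z_j\|^2\le4\kappa^2+C\kappa$ for all $j\ge k$.*

*Proof.* Consider a step at which both norms lie in $[\kappa,3\kappa]$ and both distances are at most $\varepsilon$. Below, $o(1)$ denotes a quantity that tends to zero uniformly as $\varepsilon\to0$ and $\kappa\to\infty$.

Use the notation of Lemma 3.4 with $R=Z_{k-1}$, $Q=Z_k$ and $y=Q/\mathbb EQ$. Primes denote values after the step. Put
$$\rho=\|R\|,\quad\mu=\|Q\|,\quad S=\mathbb ER,\quad P=\mathbb EQ,\quad\alpha=\langle p,R\rangle,\quad\beta=\langle p,Q\rangle,$$
$$e_k=d_{k-1}^2+d_k^2+\ell_{k-1}+\ell_k,\qquad w_k=d_k^3+\Theta_k+\ell_k,\qquad\Phi_k=w_{k-1}+w_k+w_{k+1}+\Xi .$$
Let $d=\max(d_{k-1},d_k,d_{k+1})$. For small $\varepsilon$ we have $\|x\|,\|y\|\le2$. Hence $\|\Delta\|$ and $\Xi$ are $O(1)$, and $d=o(1)$.

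By (4), the payoff satisfies
$$v=\langle x-x^*,W(y-x^*)\rangle+\sqrt\pi\langle g^-,y-x\rangle=O(e_k)=O(d_{k-1}+d_k).$$
The move raises it by $\delta=\langle x',r\rangle$, so the payoff of the next mover is $-v-\delta$. By Lemma 3.4(c) and (d), $\delta=(\rho'^2-\rho^2-\omega)/S'$, and
$$\|\Delta\|^2,\quad\kappa(\rho'-\rho),\quad\kappa\delta\qquad\text{are all }O(d_{k-1}^2+d_k^2+\Xi). \tag{12}$$

**First potential.** Let $E_k=(\rho-\alpha)+(\mu-\beta)+v/(2\sqrt\pi)$. By Lemma 3.4(a),
$$E_{k+1}-E_k=-D+(\rho'-\rho)-\delta/(2\sqrt\pi).$$
Since $S'=\rho'(\pi^{-1/2}+O(d))$ and $\omega\le\Xi$,
$$\frac{\delta}{2\sqrt\pi}=(\rho'-\rho)\Big(1+O\Big(d+\frac{\rho'-\rho}\kappa\Big)\Big)+O(\Xi/\kappa).$$
The leading terms cancel, and (12) gives
$$E_{k+1}-E_k\le-D+o(1)\Phi_k. \tag{13}$$

**Second potential.** Let
$$V_k=\langle R,(\Gamma+\Gamma^*)Q\rangle-\sqrt2(\mu\alpha+\rho\beta-\rho\mu)-v(S\mu-P\rho)/\sqrt\pi .$$
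This expression is symmetric in $R$ and $Q$, because swapping them changes the sign of $v$.

By Lemma 3.4(b), the first term increases by at least $P(\Theta_k+\Xi)-\sqrt{2/\pi}\,\mu v+Pv\,\mathbb E\Delta$. By Lemma 3.4(a), together with $\beta\le\mu$ and $\rho'\ge\rho$, the second term increases by at least $-\sqrt2\mu D+\sqrt{2/\pi}\,\mu v$. Adding the change in the third term gives
$$V_{k+1}-V_k\ge P(\Theta_k+\Xi)-\sqrt2\mu D+\mathcal R,$$
$$\mathcal R=v\,\mathbb E\Delta\Big(P-\frac\mu{\sqrt\pi}\Big)+\frac{Pv(\rho'-\rho)-\delta(S'\mu-P\rho')}{\sqrt\pi}.$$

Put $h_j=\mathbb E\hat Z_j-\pi^{-1/2}$. Then $P-\mu/\sqrt\pi=\mu h_k$ and $S'\mu-P\rho'=\rho'\mu(h_{k+1}-h_k)$. By (12),
$$|\mathcal R|\le C\kappa(d^2+\Xi)\big(|h_k|+|h_{k+1}|+d/\kappa\big).$$
For $j\in\{k,k+1\}$, Lemma 3.3 gives $|h_j|\le d$ and $d^2|h_j|\le2d^2\sqrt{\Theta_j}\le\sqrt d\,(d^3+\Theta_j)$. Thus $|\mathcal R|\le o(1)\kappa\Phi_k$. Since $P\ge\kappa/2$ and $\mu\le3\kappa$,
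$$(V_{k+1}-V_k)/\kappa\ge(\Theta_k+\Xi)/2-5D-o(1)\Phi_k. \tag{14}$$

**A Lyapunov function.** By (13), (14), $D\ge\ell_k$ and Lemma 3.3, there is a constant $c_0>0$ such that $40E_k-V_k/\kappa$ changes by at most $-3c_0(w_k+\Xi)+o(1)\Phi_k$. Define
$$\mathcal L_k=40E_k-V_k/\kappa+c_0(w_{k-1}-w_k).$$
For small $\varepsilon$ and large $\kappa$,
$$\mathcal L_{k+1}\le\mathcal L_k-c_0\Phi_k/2. \tag{15}$$

Next we estimate its size. Using $(\Gamma+\Gamma^*)p=\sqrt2p-g^-$, we find
$$V_k=\rho\mu\Big(\langle\hat R-p,(\Gamma+\Gamma^*)(\hat Q-p)\rangle-\ell_{k-1}-\ell_k+o(1)e_k\Big).$$
The inner product has absolute value at most $d_{k-1}^2+d_k^2$. Also $E_k=(\rho d_{k-1}^2+\mu d_k^2)/2+O(e_k)$ and $w_{k-1}+w_k=O(e_k)$. Therefore
$$c\kappa e_k\le\mathcal L_k\le C\kappa e_k. \tag{16}$$
This estimate needs only norms in $[\kappa,4\kappa]$ and distances $o(1)$, so it also holds at $k+1$.

**Summation.** We have $\Phi_k\ge ce_k^{3/2}$. So (15) and (16) give
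$$\sqrt{\mathcal L_k}-\sqrt{\mathcal L_{k+1}}\ge ce_k/\sqrt\kappa .$$
Initially $\mathcal L=O(\kappa\varepsilon_0)$. As long as the standing assumptions hold, it follows that $e_{k+1}=O(\varepsilon_0)$ and $\sum_k(e_k+\Phi_k)=O(\kappa)$. By (12), each squared norm grows by $O(\kappa)$ in total.

Fix $\varepsilon$ small, then choose $\varepsilon_0$ small, and then $\kappa$ large. The distances stay below $\varepsilon$ and the norms stay below $3\kappa$, so the assumptions hold forever. ∎

**Reaching the region of Lemma F.1.** Let $\bar R^t$ be the limit version of simultaneous RM⁺ started at $\kappa$. By Proposition 4.1,
$$\kappa^2\le\|\bar R^t\|^2\le\kappa^2+4K^2t,\qquad\mathbb E\bar R^t\ge\kappa/K .$$
By (9), there is a constant $M$, depending only on $\varepsilon_0$, such that for all large $\kappa$ some round $t_0\le M\kappa$ has $d(\bar R^{t_0})\le\varepsilon_0/2$.

Consider nonnegative vectors of norm at most $2\kappa$ and mean at least $\kappa/(2K)$. On pairs of such vectors, the instantaneous regret is bounded by $C$ and is $(C/\kappa)$-Lipschitz. Taking positive parts is nonexpansive.

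For the alternating run, let $\eta_t=\max(\|R^t-\bar R^t\|,\|Q^t-\bar R^t\|)$. While that run stays in this set,
$$\eta_1=0,\qquad\eta_{t+1}\le(1+C/\kappa)\eta_t+C/\kappa .$$
The last term accounts for the column player responding to $R^{t+1}$. Hence $\eta_t\le e^{CM}$ for $t\le M\kappa$. For large $\kappa$, this bound keeps the run in the set.

At round $t_0$ the alternating run therefore satisfies the hypotheses of Lemma F.1. Its norms stay between $\kappa$ and $\sqrt{4\kappa^2+C\kappa}<3\kappa$ forever. Proposition 3.1 and (1) complete the proof. ∎
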